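\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{{\rm d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Small Divisor Approach to the Dilute Expansion of Large $N$\\ Harish-Chandra-Itzykson-Zuber Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the large $N$ Harish-Chandra-Itzykson-Zuber free energy as a function of the coupling $t$, for positive analytic one-cut densities with square-root edges. For large $t$ we identify Matytsin's instanton with an invariant curve of an area-preserving map, at imaginary rotation number. We prove that the dilute ($t\to\infty$) expansion exists to all orders, and that its Borel sum is the exact free energy for large $t$. When the densities are polynomial multiples of semicircles, as in matrix models with polynomial potentials, there is a dichotomy. Either both are Wigner semicircles, or the expansion diverges factorially and the free energy satisfies no linear differential equation with polynomial coefficients. The second alternative also holds for all algebraic one-cut densities of the above type whose monotone transport map is transcendental.
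\end{abstract}

\maketitle

Large $N$ limits are valued because they make matrix integrals simple: planar perturbation series usually converge, and their sums can often be written down. The Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ}, which enters two-matrix models, spectral large deviations and high-dimensional inference, has largely resisted this simplification. Let $A,B$ be real symmetric ($\beta=1$) or Hermitian ($\beta=2$) $N\times N$ matrices of bounded norm, whose spectra have bounded limiting densities $\rho_A,\rho_B$. The free energy is
\be
F(t)=\lim_{N\to\infty}\frac{2}{\beta N^2}\ln\int{\cal D}\Omega\;e^{\frac{\beta Nt}{2}\Tr A\Omega B\Omega^\dagger},\qquad t>0,
\ee
where ${\cal D}\Omega$ is the Haar measure on $O(N)$ or $U(N)$. Matytsin \cite{Mat} found, and Guionnet and Zeitouni \cite{GZ,Gui} proved, that
\be\label{Mat}
F(t)=F_0-\tfrac12\ln t+\tfrac t2(m_A+m_B)-J(t),\qquad
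J(t)=\min\frac12\int_0^1\!\dd s\int\!\dd x\,\rho\Big[tv^2+\frac{\pi^2}{3t}\rho^2\Big].
\ee
Here $m_A,m_B$ are the second moments and $F_0=-\frac34-\frac12\sum_{Z=A,B}\iint\rho_Z(x)\rho_Z(y)\ln|x-y|\,\dd x\,\dd y$. The minimum is over weak solutions of $\partial_s\rho+\partial_x(\rho v)=0$ leading from $\rho_A$ to $\rho_B$. The minimizer, called the instanton, is unique. (This form of the statement is Theorem 1.1 of \cite{MM}.)

What kind of function is $F$? Near $t=0$ the answer is known. It has a convergent power series, whose coefficients count monotone Hurwitz covers \cite{Col,CGM,GGN,Nov}. Much less is known at large $t$. Bun, Bouchaud, Majumdar and Potters \cite{BBMP} solved the case of two Wigner semicircles. For centered laws of unit variance,
\be\label{Wig}
F(t)=\frac12\Big[\sqrt{1+4t^2}-1-\ln\frac{1+\sqrt{1+4t^2}}{2}\Big].
\ee
For general densities they computed formally the first terms of an expansion in $1/t$, the dilute expansion. The recent account in \cite{MM} lists only two other solvable cases: a uniform spectrum, and spectra related by free convolution with a semicircle, which gives $F$ at one value of $t$. Resurgence in $1/t$ has been studied at fixed $N$ \cite{Mor}. For $N=\infty$ it was, to our knowledge, not known whether the dilute series converges, whether it determines $F$, or whether other standard ensembles have formulas like Eq.~(\ref{Wig}).

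In this paper we address these three questions. Call a density \emph{regular} if it equals $P(x)\sqrt{(x-x_-)(x_+-x)}$ on its support $[x_-,x_+]$, with $P$ analytic and positive on this closed interval. Write $Q_A,Q_B$ for the quantile functions.

\begin{theorem}\label{T1}
Let $\rho_A,\rho_B$ be regular. There are constants $t_0,C$ and real numbers $F_k$, $k\ge1$, zero for even $k$, such that $F$ extends holomorphically to $\re t>t_0$ and satisfies there, for all $n\ge1$,
\be\label{Gev}
\Big|F(t)-t\int_0^1Q_AQ_B\,\dd p+\tfrac12\ln t-\sum_{k=0}^{n-1}F_kt^{-k}\Big|\le C^nn!\,|t|^{-n}.
\ee
Consequently ${\cal B}(\xi)=\sum_{k\ge1}F_k\xi^{k-1}/(k-1)!$ converges near $0$ and continues analytically along $\xi>0$, and for $\re t>t_0$
\be\label{Borel}
F(t)=t\int_0^1Q_AQ_B\,\dd p-\tfrac12\ln t+F_0+\int_0^\infty e^{-t\xi}{\cal B}(\xi)\,\dd\xi .
\ee
\end{theorem}

We say that $F$ is \emph{holonomic} if it solves, for large $t$, a nontrivial linear differential equation with polynomial coefficients. This class contains algebraic functions, their logarithms and primitives, and hypergeometric functions.

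\begin{theorem}\label{T2}
Let $\rho_A,\rho_B$ be regular, and assume one of the following:
\begin{itemize}
\item[(a)] $P_A,P_B$ are algebraic functions and the transport map $Q_B\circ Q_A^{-1}$ is not algebraic;
\item[(b)] $\rho_A=\rho_B$ and $P_A$ is a nonconstant rational function.
\end{itemize}
Then $\limsup_k(|F_k|/k!)^{1/k}>0$. Moreover, for no $t_1,\delta,d>0$ does $F$ continue holomorphically to $\{|t|>t_1,\ \re t>-\delta\}$ with $|F|\le\exp|t|^d$. In particular, $F$ is not holonomic.
\end{theorem}

\begin{corollary}
Let $\rho_A,\rho_B$ be regular. Suppose that $P_A,P_B$ are both polynomials, or that each density is an affine image of a Wigner or Marchenko-Pastur law. Then the following are equivalent: the dilute series converges for large $t$; $F$ is holonomic; both densities are semicircles.
\end{corollary}

Polynomial $P$ covers every noncritical one-cut matrix model with a polynomial potential. In that class, Eq.~(\ref{Wig}) is therefore the only formula of its kind.

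The main idea is that the instanton is an invariant curve of the area-preserving map
\be\label{map}
x_1=x+\eps\rho_B(y),\qquad y_1=y+\eps\rho_A(x_1),\qquad \eps=2\pi i/t .
\ee
Physical couplings correspond to imaginary rotation numbers, where there are no resonances. This gives Theorem \ref{T1}. Imaginary couplings correspond to real rotation numbers, and resonances accumulate at $t=\infty$. We show that they all contribute to $F$ with the same sign, so that they cannot cancel. If $F$ were tame, the whole curve would then be tame. We exclude this by following the curve to a complex singularity of the densities.

Several of the tools come from dynamics. Complex rotation numbers go back to Arnold \cite{Arn}; see also \cite{CMS}. The use of contour integrals around resonances to extract information from a convergent formal invariant is due to Krikorian \cite{Kri}, who proved in this way that generic Birkhoff normal forms diverge. Other borrowings are credited where they occur.

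\medskip
We first fix the setting. Affine changes of $A$ and $B$ rescale $t$ and add a linear term to $F$, so we take both supports to be $[-1,1]$. Put
\[
R_A(\theta)=P_A(-\cos\theta)\sin\theta,\qquad p_A(\theta)=\int_0^\theta R_A(\theta')\sin\theta'\,\dd\theta',
\]
and similarly for $B$. The function $p_A$ is increasing. Its only real critical points are the $n\pi$, where $p_A-n$ has a zero of order exactly three. Hence $\psi=p_B^{-1}\circ p_A$ is an odd analytic diffeomorphism of the circle.

A \emph{curve} is a graph $\varphi=\Psi(\theta)$, where $\Psi-\psi$ is holomorphic, $2\pi$-periodic and small on a strip around the real axis. On a curve, $X=-\cos\theta$ and $Y=-\cos\varphi$ are functions of either angle, and $\oint$ denotes the integral over one period. We look for curves satisfying the following form of Matytsin's functional equation \cite{Mat}:
\be\label{curve}
Y(\theta)-Y(-\theta)-\eps R_A(\theta)=0,\qquad X(-\varphi)-X(\varphi)-\eps R_B(\varphi)=0 .
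\ee
A \emph{parametrization} is a triple $V=(\theta(z),\varphi(z),h)$, where $\theta-z$ and $\varphi-z$ are odd and periodic, and $h\in\mathbb C$. Its curve is $z\mapsto(\theta(z),\varphi(z+h))$. With the even functions $x=-\cos\theta$, $y=-\cos\varphi$ we have $X=x(z)$, $Y=y(z+h)$. The left sides of Eq.~(\ref{curve}) become the \emph{error} $E=(E_1,E_2)$,
\be\label{E}
E_1=y(z+h)-y(z-h)-\eps R_A(\theta(z)),\qquad E_2=x(z+h)-x(z-h)-\eps R_B(\varphi(z)).
\ee
When $E=0$, the map (\ref{map}) acts on the curve as $z\mapsto z+2h$.

For $\eps=2\lambda h\to0$ the equations reduce to $y'=\lambda R_A(\theta)$, $x'=\lambda R_B(\varphi)$. They are solved by $\varphi_0=\psi(\theta_0)$ and $\theta_0'=\lambda_0R_B(\psi(\theta_0))/\sin\theta_0>0$, where $\lambda_0>0$ is fixed by $\theta_0(\pi)=\pi$. Choose $\sigma>0$ small, and then $\kappa\ll\sigma$. We call $V$ \emph{admissible} if, on a strip $|\im z|<\sigma'$ with $\sigma/2\le\sigma'\le\sigma$, the quantities $|\theta'-\theta_0'|$, $|\varphi'-\varphi_0'|$ and $|h|$ are at most $\kappa$. Then $|x'/\sin z|$ and $|y'/\sin z|$ are bounded above and below, and $\Psi$ is defined on a fixed strip and is Lipschitz in $V$.

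Below, $c,C>0$ are constants that may change from line to line. We often use the two-constants theorem: a bounded holomorphic function that is $O(\delta)$ on a fixed arc or open subset of its domain is $O(\delta^c)$ on each fixed compact subset.

Let us check that these curves describe the instanton. Set ${\cal M}=\frac12\oint XY^2\dd X$.

\begin{lemma}\label{Linst}
Let $t>0$, and let $V$ be admissible with $E=0$, $\theta,\varphi$ real on the real axis, and $h=i\tau$, $\tau>0$. Then its curve is determined by $t$. If $F$ is differentiable at $t$, then $F'(t)+1/(2t)={\cal M}/\eps$.
\end{lemma}

\begin{proof}
For $0\le s\le1$ put $Z_s=(1-s)X+sY$ and $\Phi=Y-X$. Both are complex conjugated by $z\mapsto-\bar z$. Since $Z_s$ is close to $(1-s)x_0+sy_0$, it has two simple critical points per period near the real axis. By symmetry they lie on the lines $\re z\in\pi\mathbb Z$ and have real critical values. Thus $Z_s=\alpha_s-\alpha'_s\cos\zeta$ with $\alpha_s$ real and $\alpha_s'>0$, for a holomorphic coordinate $\zeta$ with the same symmetry. For $0\le\zeta\le\pi$, define $v$ and $\rho$ at time $s$ and position $Z=Z_s$ by
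\[
\Phi=v+i\pi\rho/t .
\]
The point $-\zeta$ carries the conjugate value. By Eq.~(\ref{E}), $\rho$ equals $\rho_A$ at $s=0$ and $\rho_B$ at $s=1$. Its mass is $\eps^{-1}\oint\Phi\,\dd Z_s=\eps^{-1}\oint Y\dd X=1$. For $0<\re z<\pi$, the signs of $\im X$ and $\im Y$ are those of $\im z$ and $\im z+\tau$. For $0<s<1$, reality of $Z_s$ therefore forces $\im X<0<\im Y$. So $\rho>0$ inside its support.

Since $Z_s=X+s\Phi$, we have $\partial_s\Phi+\Phi\,\partial_Z\Phi=0$. This is the continuity equation together with $\partial_sv+v\partial_Zv=\pi^2\rho\,\partial_Z\rho/t^2$. For the quantile function $Q(s,p)$ it gives
\be\label{EL}
\partial_sQ=v,\qquad\partial_s^2Q=\frac{\pi^2}{3t^2}\,\partial_p\rho^3 .
\ee
As $\rho$ is odd and analytic in $\zeta$, these quantities are bounded and $\rho^3\le Cp(1-p)$.

Take a competitor of finite action, with quantile function $\tilde Q$. By \cite[Thm.~8.3.1]{AGS} its action is at least $\frac12\iint[t(\partial_s\tilde Q)^2+\frac{\pi^2}{3t}(\partial_p\tilde Q)^{-2}]$. This expression is convex in $\tilde Q$, and the singular part of $\dd_p\tilde Q$ is nonnegative. So it exceeds the action of $Q$ by at least
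\[
t\iint\partial_sQ\,\partial_s(\tilde Q-Q)\,\dd p\,\dd s-\frac{\pi^2}{3t}\int\dd s\int\rho^3\,\dd_p(\tilde Q-Q).
\]
Integration by parts and Eq.~(\ref{EL}) show that this is zero. Hence $(\rho,v)$ is the instanton, and its value at $s=0$ determines $Y(\theta)$.

Finally, where $J'$ exists, it is the $t$-derivative of the action at the fixed minimizer:
\[
J'(t)=\frac12\iint\rho\Big[v^2-\frac{\pi^2\rho^2}{3t^2}\Big]=\frac1{6\eps}\oint(Y-X)^3\dd X=\frac{m_A+m_B}2-\frac{\cal M}{\eps}.
\]
The last step uses Eq.~(\ref{curve}). Now use Eq.~(\ref{Mat}).
\end{proof}

We also need an action for complex curves that do not solve Eq.~(\ref{curve}). Write a primitive of $Y\dd X$ as $U_A(\theta)+a(\theta)/2$ and a primitive of $X\dd Y$ as $U_B(\varphi)-b(\varphi)/2$. Here $U_A,U_B$ are even and periodic, $a,b$ are odd, and $a(\pi)=b(\pi)=\oint Y\dd X$. Fix the constants by $U_A(0)=0$ and
\be\label{split}
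XY=U_A+U_B+(a-b)/2 .
\ee
Eq.~(\ref{curve}) says that $a=\eps p_A$ and $b=\eps p_B$. Define
\be
S(\Psi,\eps)=\frac{\cal M}2+\int_0^\pi U_A\,\dd\Big(\eps p_A-\frac a2\Big)+\int_0^\pi U_B\,\dd\Big(\eps p_B-\frac b2\Big).
\ee

\begin{lemma}\label{Lact}
Under a variation of $\Psi$,
\be\label{dS}
\delta S=\int_0^\pi\delta U_A\,\dd(\eps p_A-a)+\int_0^\pi\delta U_B\,\dd(\eps p_B-b).
\ee
Along a holomorphic family of solutions, $\dd(S/\eps^2)/\dd\eps=-{\cal M}/\eps^3$.
\end{lemma}

\begin{proof}
Varying Eq.~(\ref{split}) shows that, on the curve,
\be\label{u}
u:=\delta U_A+\delta a/2=-\delta U_B+\delta b/2,\qquad \dd u=\delta Y\,\dd X .
\ee
By Eq.~(\ref{split}) and parity, $\delta{\cal M}=\oint XY\dd u=\int_0^\pi U_A\dd\delta a+\int_0^\pi U_B\dd\delta b+\frac12\oint(a-b)\dd u$. The integral of $a\,\dd u$ over a period starting at a point $o$, minus $2a(\pi)u(o)$, does not depend on $o$. Starting at $\theta=-\pi$ and integrating by parts, it equals $a(\pi)\oint\dd u-2\int_0^\pi\delta U_A\dd a$. The same quantity for $b$, started at $\varphi=-\pi$, equals $a(\pi)\oint\dd u+2\int_0^\pi\delta U_B\dd b$. Therefore
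\[
\delta{\cal M}=\int_0^\pi(U_A\dd\delta a-\delta U_A\dd a)+\int_0^\pi(U_B\dd\delta b-\delta U_B\dd b),
\]
which gives Eq.~(\ref{dS}). Along solutions it follows that $\dd S/\dd\eps=\int_0^\pi U_A\dd p_A+\int_0^\pi U_B\dd p_B=(2S-{\cal M})/\eps$.
\end{proof}

For two semicircles the solution is $\Psi=\theta+h$, with $\eps=\pi\sin h$. One finds $2\pi iS/\eps^2=\frac i2(\cot h+h)$. Up to a constant this is $F+\frac12\ln t$, with $F$ given by Eq.~(\ref{Wig}) at $t/4$, as it should be for variance $1/4$.

\medskip
We now construct the curve for general regular densities. The first step is an approximation that is holomorphic in a full disc of values of $\eps$.

\begin{lemma}\label{Lapp}
There is $c_0>0$ such that, for large integers $K$ and $r_K=c_0/K$, there is a holomorphic family $V^K(\eps)$, $|\eps|<4r_K$, with error $O(e^{-cK})$ on $|\im z|<\sigma$. It is admissible on this strip with $\kappa/2$ in place of $\kappa$. It is real for real $\eps$, the functions $\theta,\varphi$ are even in $\eps$, $h$ is odd, and $|2\lambda_0h'(\eps)-1|\le\frac1{10}$. If $\rho_A=\rho_B$, then $\theta=\varphi$.
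\end{lemma}

\begin{proof}
Let $\cal W$ be the algebra of Fourier series with $\sum|f_n|e^{2\sigma|n|}<\infty$. For an operator $T$ on its odd part, consider
\be\label{T}
Ty'=\lambda_AR_A(\theta),\qquad Tx'=\lambda_BR_B(\varphi),
\ee
with unknowns $\lambda_A,\lambda_B$ and $\theta,\varphi$, where $\theta',\varphi'\in\cal W$. For $T=1$ we have the solution $(\lambda_0,\lambda_0,\theta_0,\varphi_0)$. Write the variations as $\theta'\xi$, $\varphi'\eta$, $\lambda_0\mu_A$, $\lambda_0\mu_B$. The linearized system, with odd right sides $f,g\in\cal W$, is
\[
(y'\eta)'-y''\xi-\mu_Ay'=f,\qquad(x'\xi)'-x''\eta-\mu_Bx'=g .
\]
It is equivalent to
\[
[x'y'(\eta-\xi)]'=x'f-y'g+(\mu_A-\mu_B)x'y',\qquad\eta'=\mu_A+[f-y''(\eta-\xi)]/y' .
\]
Since $\oint x'y'\dd z>0$, periodicity in the first equation fixes $\mu_A-\mu_B$. The odd primitive of its right side vanishes to third order on $\pi\mathbb Z$, so it can be divided by $x'y'$. This determines $\eta-\xi$. The second equation then fixes $\mu_A$ and $\eta$. The linearization is thus invertible, and Eq.~(\ref{T}) has a locally unique solution, analytic in $T$ near $1$.

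Let $T$ multiply the $n$th Fourier mode by $\sin(nh)/(nh)$ if $|n|\le K$, and by $1$ otherwise. For $|h|\le\kappa_1/K$ with $\kappa_1$ small, $\|T-1\|\le\kappa_1^2$. Since $\oint x'Ty'\dd z=\oint y'Tx'\dd z$ and both densities have mass one, $\lambda_A=\lambda_B=:\lambda(h)$. Put $\eps=2h\lambda(h)$. Then $E$ involves only the modes $|n|>K$ of $x'$ and $y'$, so it is $O(e^{-cK})$ on the strip of width $\sigma$. As $\lambda=\lambda_0+O(\kappa_1^2)$, the map $h\mapsto\eps$ can be inverted on $|h|<\kappa_1/(2K)$, with the stated bound on $h'$. The symmetries follow from local uniqueness.
\end{proof}

The approximation is improved by Newton's method. On a strip of width $\sigma'$, let $\|E\|$ be the supremum of the error over $|\im z|<\sigma'-|\im h|$.

\begin{lemma}\label{Lnewt}
Let $V$ be admissible with width $\sigma'$, let $|\eps|\le1$, and let $\gamma,\delta>0$ be small. Suppose that ${\rm dist}(nh,\pi\mathbb Z)\ge\gamma$ for $1\le n\le L$, where $2\le L\le\infty$, and that $\|E\|\le(\gamma\delta)^{2C}$. Then there is a parametrization $V_+$ of width $\sigma'-\delta$ with
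\[
\|V_+-V\|_{C^1}\le(\gamma\delta)^{-C}\|E\|,\qquad\|E_+\|\le(\gamma\delta)^{-C}\big(\|E\|^2+e^{-cL\delta}\big).
\]
The construction is holomorphic in the data. It commutes with complex conjugation and with $(h,\eps)\mapsto(-h,-\eps)$.
\end{lemma}

\begin{proof}
Seek $V_+=(\theta+\theta'\xi,\varphi+\varphi'\eta,h+\nu)$ with $\xi,\eta$ odd, and put
\[
k(z)=\eta(z+h)-\xi(z)+\nu,\qquad w(z)=x'(z)y'(z+h)k(z).
\]
Differentiating Eq.~(\ref{E}) gives
\be\label{lin}
(x'\delta E_1,\,y'\delta E_2)={\cal L}w+(x'E_1'\xi,\,y'E_2'\eta),\qquad
{\cal L}w=\big(w(z)+w(-z),\ w(z-h)+w(-z-h)\big).
\ee
For even $f,g$ with equal means, the solution of ${\cal L}w=(f,g)$ has Fourier coefficients
\be\label{wn}
w_0=\frac{f_0}2,\qquad w_n=\frac{f_ne^{inh}-g_n}{2i\sin nh}.
\ee
The functions $-x'E_1$ and $-y'E_2$ are even, vanish on $\pi\mathbb Z$, and have the same integral $2\eps-2\oint Y\dd X$. Let $f,g$ be their truncations to $|n|\le L$, corrected by multiples of $\cos z$ and $\cos2z$ so that they still vanish on $\pi\mathbb Z$. Define $w$ by Eq.~(\ref{wn}) for $|n|\le L$. Evaluating ${\cal L}w$ at $0$ and $\pi$ shows that $w$ vanishes on $\pi\mathbb Z$ and on $\pi\mathbb Z-h$. So $k$ is holomorphic, and the maximum principle bounds it by $C\sup|w|$. We recover
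\[
\nu=k_0,\qquad\eta_n=\frac{k_n+k_{-n}}{2i\sin nh},\qquad\xi_n=\frac{k_ne^{-inh}+k_{-n}e^{inh}}{2i\sin nh}\qquad(0<|n|\le L),
\]
discarding the modes $|n|>L$ of $k$.

For the estimates we may take $\tau=\im h\ge0$. For $0<n\le L$ we have $|\sin nh|\ge c\gamma e^{n\tau}$. Up to factors $(\gamma\delta)^{-C}\|E\|e^{n\delta/2}$, the coefficients $f_n,g_n,w_{-n},k_{-n}$ are bounded by $e^{-n(\sigma'-\tau)}$, and $w_n,k_n,\xi_n,\eta_n$ by $e^{-n\sigma'}$. This proves the first bound, with no loss of width due to $\tau$. The new error consists of the last term of Eq.~(\ref{lin}), the quadratic Taylor remainder, and the two truncation errors. Division by $x'$ or $y'$ is again controlled by the maximum principle. This proves the second bound. The remaining claims are visible in the formulas.
\end{proof}

Fix $\ell\ge10$ and put $\varrho=K^{-\ell}$. On $\Delta_K=\{|\eps|<4r_K,\ \im\eps>2\varrho\}$ we have $\im h^K\ge c\varrho$. Starting from $V^K$, iterate Lemma \ref{Lnewt} with $L=\infty$, $\gamma=c\varrho/2$, and $\delta=2^{-j}/K$ at step $j$. The iteration converges quadratically to an exact solution, holomorphic in $\eps$. Its distance from the starting point is at most $K^C$ times the initial error. On the imaginary axis, the symmetries put this solution under the hypotheses of Lemma \ref{Linst}. By the identity theorem, its curve $\Psi^*(\eps)$ does not depend on $K$ or $\ell$, nor on the symmetric starting family. Write $S^*=S(\Psi^*,\eps)$. Since $F$ is convex, hence locally Lipschitz, Lemmas \ref{Linst} and \ref{Lact} give
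\be\label{FS}
F(t)+\tfrac12\ln t=2\pi i\,S^*(\eps)/\eps^2+{\rm const}.
\ee
This continues $F$ to $\bigcup_K\Delta_K$, which contains the image of a half-plane $\re t>t_0$.

Call a series $\sum z_n\eps^n$ \emph{Gevrey} if $\|z_n\|\le C^{n+1}n!$, and \emph{subfactorial} if $(\|z_n\|/n!)^{1/n}\to0$. The next lemma is a standard form of optimal truncation.

\begin{lemma}\label{Ltrunc}
For large $K$, let $Z^K$ be holomorphic on $|\eps|\le c_1/K$ with values in a Banach space. Suppose that $Z^{K+1}-Z^K=O(e^{-MK})$ on the smaller disc, where $M>0$. Then the Taylor coefficients of $Z^K$ have limits $z_n$, with $\limsup(\|z_n\|/n!)^{1/n}\le1/(c_1M)$. For small $\eps$ and $K=\lfloor c_1/(2|\eps|)\rfloor$, we have $\|Z^K(\eps)-\sum_{k<n}z_k\eps^k\|\le C^{n+1}n!\,|\eps|^n$.
\end{lemma}

\begin{proof}
The $k$th coefficient of $Z^{j+1}-Z^j$ is $O(e^{-Mj}((j+1)/c_1)^k)$, and $\sum_je^{-Mj}(j+1)^n\le C_Mn!\,M^{-n}$. This proves the first claim. For the second, use the terms $k\ge n$ of $Z^{j+1}-Z^j$ when $j<K$, and the terms $k<n$ when $j\ge K$. In both cases their sum is at most $C(n+1)e^{-Mj}(2(j+1)|\eps|/c_1)^n$. Sum over $j$.
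\end{proof}

Conversely, for small $c_1$ the partial sums $\sum_{n\le K}$ of a Gevrey series satisfy the hypothesis and stay close to $z_0$. It follows that substitution and the implicit function theorem preserve the Gevrey class.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\Psi^K$, $Y^K$, $S^K$ be the curve, the function $Y(\theta)$ and the action of $V^K$. They are uniformly bounded on $|\eps|<4r_K$, and within $O(e^{-cK})$ of $\Psi^*,Y^*,S^*$ on $\Delta_K$. By the two-constants theorem, Lemma \ref{Ltrunc} applies with $c_1=3c_0$. It yields Gevrey series
\[
\hat Y=\sum Y_n\eps^n,\qquad\hat S=\sum S_n\eps^n .
\]
If $\re t>t_0$ then $\im\eps>t_0|\eps|^2/2\pi$, so $\eps\in\Delta_K$ for the $K$ chosen in that lemma. Also $e^{-cK}\le C^nn!\,|\eps|^n$. Hence $Y^*$ and $S^*$ have these expansions on the half-plane, with remainders $C^{n+1}n!\,|\eps|^n$.

Changing $\eps$ to $-\eps$ replaces $\Psi^K(\theta)$ by $-\Psi^K(-\theta)$. This preserves $U_A,U_B$ and changes the signs of $a,b,\cal M$. So $\hat S$ is odd, and it is real. Eq.~(\ref{FS}) now gives an expansion of the form (\ref{Gev}), with $F_k=(2\pi i)^{k+1}S_{k+2}$ for $k\ge1$. The linear and constant terms follow from Eq.~(\ref{Mat}) and $J=\frac t2\int(Q_A-Q_B)^2\dd p+O(1/t)$. Here the lower bound is Jensen's inequality, and the upper bound comes from the path $(1-s)Q_A+sQ_B$. Finally, the Nevanlinna-Sokal theorem \cite{Sok} states that a holomorphic function with remainder bounds (\ref{Gev}) on a half-plane is the Borel sum of its series. This is Eq.~(\ref{Borel}).
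\end{proof}

\medskip
We turn to real $\eps$, where the divisors $\sin nh$ vanish. Let $\eps_j$ be the points at which $h^K=\pi p/q$ with $1\le q\le K^4$, labelled so that $\eps_0=0$. They are real and at mutual distance at least $cK^{-8}$, and $|\eps_j|\ge cK^{-4}$ for $j\ne0$. Remove the holes $|\eps-\eps_j|\le\varrho$ from the disc $|\eps|<3r_K$. On what remains, apply Lemma \ref{Lnewt} to $V^K$ a total of $\lceil\sqrt K\rceil$ times, with $L=K^4$, $\delta=1/K$ and $\gamma=c\varrho$. Call the resulting curve $\Psi^\sharp$ and its action $S^\sharp$.

We call a quantity \emph{negligible} if it is $O(e^{-cK^2})$. The family $\Psi^\sharp$ is holomorphic, has negligible error, and lies within $O(e^{-cK})$ of $\Psi^K$. Restarting the exact iteration from it shows that
\be\label{close}
\Psi^\sharp-\Psi^*\ \text{ and }\ S^\sharp-S^*\ \text{ are negligible for }\im\eps>2\varrho .
\ee
Let $\Gamma_j$ be the circle $|\eps-\eps_j|=3\varrho$. Let $\Pi_j(\theta,\eps)$ be the part of the Laurent series of $\Psi^\sharp$ on $\Gamma_j$ with negative powers of $\eps-\eps_j$. Let ${\cal N}_j$ be its norm in $L^2([0,2\pi]\times\Gamma_j)$. The key fact is that one residue of the scalar $S^\sharp$ controls the whole singular part of the curve, and has a definite sign.

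\begin{lemma}\label{Lres}
Let $|\eps_j|\le\frac52r_K$. Let $\chi$ be holomorphic on and inside $\Gamma_j$, with $\chi(\eps_j)=1$ and $|\chi|\le2$. Then
\be
\re\frac1{2\pi i}\int_{\Gamma_j}S^\sharp\chi\,\dd\eps\le-K^{-C}{\cal N}_j^2+O(e^{-cK^2}).
\ee
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_j$ and $\Psi^{\rm in}=\Psi^\sharp-\Pi$. The curve $\Psi^{\rm in}$ is holomorphic inside $\Gamma_j$ and real for real $\eps$. Since $\Psi^K$ has no singular part, $\Pi$ (on $\Gamma_j$) and $\Psi^{\rm in}-\Psi^K$ (inside it) are $O(e^{-cK})$ on a fixed strip in $\theta$. For $\eps\in\Gamma_j$ let $\|\Pi\|$ be the $L^2$ norm in $\theta$. Call a quantity \emph{small} if it is $O(e^{-cK}\|\Pi\|+e^{-cK^2})$. Factors $K^C$ preserve smallness.

Splitting the Fourier series at $|n|=K^2$ shows that $|\Pi|\le CK\|\Pi\|+O(e^{-cK^2})$ on $|\im\theta|\le K^{-2}$. Inside $\Gamma_j$, the parametrization $V^K$ is real up to $O(\varrho)$. Consider the ball of radius $cK^{-2}$ around $\Psi^K$ in the supremum norm of this thin strip. On it, $S$ and the left sides of Eq.~(\ref{curve}) are bounded holomorphic functions of $\Psi$, the latter with values in functions on a strip of width $cK^{-2}$. Their first three derivatives are therefore $O(K^C)$. This controls the Taylor expansions below.

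Let $x,y,\theta,\varphi,h$ be those of $V^K(\eps)$. For the variation $\delta\Psi=\Pi$, Eq.~(\ref{u}) reads $\dd u=w\,\dd z$, where
\be\label{wPi}
w(z)=x'(z)\sin\varphi(z+h)\;\Pi(\theta(z)).
\ee
Evaluate the left sides of Eq.~(\ref{curve}) at $\theta(z)$ and $\varphi(z)$, multiply them by $x'$ and $y'$, and call the pair ${\cal E}(\Psi)$. Thus ${\cal E}=\partial_z(a-\eps p_A,\,b-\eps p_B)$. By Eq.~(\ref{u}), its derivative at $\Psi^K$ in the direction $\Pi$ is ${\cal L}w$. Since ${\cal E}(\Psi^\sharp)$ is negligible,
\[
{\cal L}w=(f,g)+\text{small},\qquad(f,g)=-{\cal E}(\Psi^{\rm in}).
\]
The functions $f,g$ are even in $z$, holomorphic inside $\Gamma_j$, and real at $\eps_j$. The modes $|n|>K^2$ of $w$ are negligible, and $|\sin nh|\ge c\varrho$ on $\Gamma_j$ for $0<|n|\le K^2$. Hence $w=\tilde w+\text{small}$, where $\tilde w$ is given by Eq.~(\ref{wn}) for $|n|\le K^2$. Inside $\Gamma_j$, the only singularity of $\tilde w$ is a simple pole at $\eps_j$. Its residue $w^\circ$ has coefficients
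\[
w_n^\circ=\frac{f_n-g_ne^{-inh}}{2inh'}\Big|_{\eps_j}\quad\text{if }0<|n|\le K^2\text{ and }e^{inh(\eps_j)}=\pm1,
\]
and $w_n^\circ=0$ otherwise. All of them are purely imaginary.

We first bound $\Pi$ by $w^\circ$. On a strip $|\im z|<cK^{-2}$, divide by $x'(z)\sin\varphi(z+h)$ on the boundary, apply Cauchy's formula, and compose with $\theta^{-1}$. This is a left inverse $\Lambda_\eps$ of the map (\ref{wPi}), holomorphic inside $\Gamma_j$ and of norm $O(K^C)$. So $\Pi=\Lambda_\eps\tilde w+\text{small}$. Project onto negative powers of $\eps-\eps_j$ in $L^2(\Gamma_j)$. This fixes $\Pi$ and sends $\Lambda_\eps\tilde w$ to $\Lambda_{\eps_j}w^\circ/(\eps-\eps_j)$. Absorbing the term $e^{-cK}{\cal N}_j$, we obtain
\be\label{Nw}
{\cal N}_j^2\le K^C\sum|w_n^\circ|^2+O(e^{-cK^2}).
\ee

Next we expand the action. By Eq.~(\ref{dS}), its first derivative at $\Psi^\sharp$ is negligible. Its second derivative at $\Psi^K$ is $-\cal Q$, up to a term proportional to the error of $V^K$, where ${\cal Q}=\int_0^\pi\delta U_A\dd\delta a+\int_0^\pi\delta U_B\dd\delta b$. Write $u=w_0z+u_0+\sum_{n\ne0}w_ne^{inz}/(in)$. The first integral is $\oint u_{\rm even}\dd u=2\pi u_0w_0+\pi\sum_{n\neq0}w_n^2/(in)$. The second is minus the same expression for $u(z-h)$. Thus
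\[
{\cal Q}(w)=2\pi\Big[hw_0^2+\sum_{n\ne0}e^{-inh}\,\frac{\sin nh}{n}\,w_n^2\Big].
\]
On $\Gamma_j$ we therefore have $S^\sharp=S(\Psi^{\rm in},\eps)+\frac12{\cal Q}(\tilde w)+O(e^{-cK}\|\Pi\|^2+e^{-cK^2})$. The first term is holomorphic inside $\Gamma_j$. The second has a simple pole at $\eps_j$ with residue $\pi h'\sum(w_n^\circ)^2$. Hence
\[
\frac1{2\pi i}\int_{\Gamma_j}S^\sharp\chi\,\dd\eps=-\pi h'(\eps_j)\sum|w_n^\circ|^2+O(e^{-cK}{\cal N}_j^2+e^{-cK^2}).
\]
Since $h'(\eps_j)\ge c$, Eq.~(\ref{Nw}) finishes the proof.
\end{proof}

\begin{lemma}\label{Ltame}
Let $\rho_A,\rho_B$ be regular. Suppose that $\hat S$ is subfactorial, or that $F$ has a continuation of the kind described in Theorem \ref{T2}. Then $\hat Y$ is subfactorial, uniformly for real $\theta$.
\end{lemma}

\begin{proof}
We first show that, for every $M$,
\be\label{Nsmall}
{\cal N}_j=O(e^{-MK})\quad\text{uniformly for }|\eps_j|\le r_K .
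\ee
At the origin, compare $S^\sharp$ with the approximation $S^{K^2}$ of index $K^2$. Their difference is bounded on $\varrho<|\eps|<4\varrho$. By Eq.~(\ref{close}) it is negligible where $\im\eps>2\varrho$. By the two-constants theorem it is negligible on $\Gamma_0$. Since $S^{K^2}$ is holomorphic inside $\Gamma_0$, Lemma \ref{Lres} with $\chi=1$ shows that ${\cal N}_0$ is negligible.

Suppose that $\hat S$ is subfactorial, and take an odd $n=4MK+O(1)$. Integrate $S^\sharp\eps^{-n-1}/2\pi i$ over a circle about $0$, of radius between $2r_K$ and $\frac52r_K$, that avoids the $\Gamma_j$. The result is $O((2r_K)^{-n})$, and it equals the sum of the integrals over the enclosed $\Gamma_j$. On these circles $|\eps|^{-n-1}=e^{O(K\ln K)}$, so negligible terms stay negligible. The $n$th coefficient of $S^{K^2}$ differs from $S_n$ by at most $\sum_{i\ge K^2}e^{-ci}(Ci)^n$, which is negligible. So $\Gamma_0$ contributes $S_n$, up to a negligible term. On the other circles use Lemma \ref{Lres} with $\chi=(\eps_j/\eps)^{n+1}$. All the weights $\eps_j^{-n-1}$ are positive, so
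\[
K^{-C}\sum_{j\ne0}{\cal N}_j^2\,\eps_j^{-n-1}\le|S_n|+C(2r_K)^{-n}.
\]
For large $K$ the hypothesis gives $|S_n|\le(2r_K)^{-n}$. Thus ${\cal N}_j^2\le K^C2^{-n}$ for $0<|\eps_j|\le r_K$, which proves Eq.~(\ref{Nsmall}).

Suppose instead that $F$ has the continuation, and take $\ell=4d+10$. For $j\ne0$, Eq.~(\ref{FS}) continues $S^*$ to the disc $|\eps-\eps_j|<K^{-9}$, because $|\re t|=O(1/K)$ there. It is bounded by $\exp(CK^{4d})$ on this disc, and by $C$ where $\im\eps>2\varrho$. Consider the part of the disc below the line $\im\eps=3\varrho$. Seen from a point within $4\varrho$ of $\eps_j$, its circular arc has harmonic measure $O(\varrho K^9)=O(K^{-4d-1})$. Hence $S^*$ is uniformly bounded on $|\eps-\eps_j|<4\varrho$. The argument used at the origin now applies with $S^*$ in place of $S^{K^2}$, and ${\cal N}_j$ is negligible. This again proves Eq.~(\ref{Nsmall}).

Now put $Z^K=\Psi^\sharp-\sum_{|\eps_j|\le r_K}\Pi_j$, a sum with $O(K^C)$ terms. It is holomorphic on the full disc $|\eps|<\frac34r_K$, and within $O(e^{-cK})$ of $\Psi^K$. By Eqs.~(\ref{close}) and (\ref{Nsmall}), and the Fourier splitting used above, $Z^K-\Psi^*=O(e^{-MK})$ for real $\theta$ and $\im\eps>4\varrho$, for every $M$. By the two-constants theorem, $-\cos Z^K$ satisfies the hypothesis of Lemma \ref{Ltrunc} with $c_1=c_0/2$ and every $M$. The resulting series is subfactorial. It is an asymptotic expansion of $Y^*$ along the imaginary axis, so it equals $\hat Y$.
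\end{proof}

\medskip
It remains to show that $\hat Y$ is not subfactorial. This is the only step that uses the algebraic form of the densities.

\begin{proof}[Proof of Theorem \ref{T2}]
A holonomic function has finitely many singular points and grows at most like $\exp|t|^d$ in sectors. So the last assertion follows from the one before it. Suppose that one of the first two assertions fails. By Lemma \ref{Ltame}, $\hat Y$ is subfactorial. The same holds with $A$ and $B$ exchanged, since $F$ is symmetric. From now on we regard $Y_n,p_A$ as functions of $x\in(-1,1)$, and $p_B$ as a function of $y$. Then $Y_0=Q_B\circ Q_A^{-1}$, and the formal curve $y=\hat Y(x)$ is invariant under the map (\ref{map}).

\emph{Continuation in $x$.} The map (\ref{map}) is the composition of the time-$\eps$ flows of the Hamiltonians $p_B(y)$ and $-p_A(x)$. It formally conserves the Baker-Campbell-Hausdorff series
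\[
H=p_B-p_A+\sum_{n\ge1}\eps^nH_n,
\]
the modified Hamiltonian of numerical analysis \cite{BG,HLW}. By Dynkin's formula, $H_n$ is a combination of $n$-fold nested Poisson brackets of $p_A$ and $p_B$, with coefficients of total size at most $C^n$. Cauchy's estimates show that $H$ is Gevrey wherever $\rho_A,\rho_B$ are holomorphic. The part of $H_n$ that is linear in $p_A$ is $\pm(B_n/n!)\,\rho_B^n\,\partial_x^np_A$, where $B_n$ are the Bernoulli numbers.

The series $H(x,\hat Y(x))$ is invariant under $x\mapsto x+\eps\rho_B(\hat Y)$. By induction on the order, its coefficients are constant. Thus
\be\label{level}
H(x,\hat Y(x))={\cal H}(\eps)
\ee
for a Gevrey series $\cal H$. Follow any path along which $\rho_A$ and $Y_0$ continue holomorphically, and along whose image under $Y_0$ the density $\rho_B$ continues holomorphically without zeros. Since $\partial_yH=\rho_B+O(\eps)$, Eq.~(\ref{level}) continues all the $Y_n$ to a neighborhood of the path, and $\hat Y$ stays Gevrey. The two-constants theorem, applied to $Y_n/n!$, shows that $\hat Y$ stays subfactorial, locally uniformly.

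\emph{Case (a).} Let ${\cal C}_A,{\cal C}_B$ be the compact Riemann surfaces of $\rho_A,\rho_B$. Put $\omega_A=\rho_A\dd x$ and $\omega_B=\rho_B\dd y$. Then $Y_0$ is a germ from ${\cal C}_A$ to ${\cal C}_B$ that pulls $\omega_B$ back to $\omega_A$. The metric $|\omega_B|$ is complete on the complement of the poles of $\omega_B$, and $Y_0$ preserves lengths. So $Y_0$ continues along every path that avoids the poles of $\omega_A$. It has at worst algebraic branch points, and it never reaches a pole of $\omega_B$. The same holds for $Y_0^{-1}$.

Suppose that both $Y_0$ and $Y_0^{-1}$ had finitely many branches. The full graph would be a closed analytic curve in ${\cal C}_A\times{\cal C}_B$ minus the finitely many pairs of poles. By the theorems of Remmert-Stein and Chow it would be algebraic, contrary to (a). After exchanging $A$ and $B$ if necessary, $Y_0$ therefore has infinitely many branches.

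Call a point of ${\cal C}_B$ exceptional if $y$ is not a finite local coordinate there, or if $\rho_B$ has a zero or a pole. Define exceptional points of ${\cal C}_A$ likewise. There are finitely many of each, and only countably many points of ${\cal C}_A$ are sent to an exceptional point by some branch. Choose a smooth path that ends at the edge $x=1$ of the original sheet and otherwise avoids all these points. Each branch has a limit $y_*$ along it. Only finitely many branches share a given limit, since they solve the same local equation $p_B(y)-p_B(y_*)=p_A(x)-p_A(1)$. So some branch has a nonexceptional limit $y_*$.

Put $x=1-\zeta^2$. This branch is holomorphic in $\zeta$, and on it $\hat Y$ is subfactorial on a small circle $|\zeta|=\zeta_0$. Normalize $p_B(y_*)=0$ and $p_A=-c_A\zeta^3+O(\zeta^5)$, with $c_A>0$. A bracket in $H_n$ has $n$ derivatives in $x$. If it contains $p_A$ exactly $i$ times, it is $O(\zeta^{3i-2n})$. With $\eps=\zeta^2\tilde\eps$, Eq.~(\ref{level}) becomes
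\[
p_B(\hat Y)+\zeta^3\sum_{n\ge0}\tilde\eps^{\,n}\tilde H_n(\zeta,\hat Y)={\cal H}(\zeta^2\tilde\eps),
\]
where each $\tilde H_n$ is holomorphic at $(0,y_*)$. Only the terms with $i=1$ contribute to $\tilde H_n(0,y_*)$. Solving in powers of $\tilde\eps$ shows that $\zeta^{2n}Y_n$ is holomorphic on $|\zeta|\le\zeta_0$. The right side is even in $\zeta$, so the coefficient of $\zeta^3$ in $\zeta^{2n}Y_n$ is $-\tilde H_n(0,y_*)/\rho_B(y_*)$. Its modulus is
\[
c_A\,\frac{|B_n|}{n!}\,|\rho_B(y_*)|^{n-1}\,\Big|\tfrac32\cdot\tfrac12\cdots\big(\tfrac52-n\big)\Big| .
\]
For even $n\ge2$ we have $|B_n|/n!\ge2(2\pi)^{-n}$, so this is at least $c^nn!$. This contradicts Cauchy's estimate on $|\zeta|=\zeta_0$.

\emph{Case (b).} Here $\theta=\varphi$ in Lemma \ref{Lapp}, so $\Psi^{-1}(\theta)=-\Psi(-\theta)$ to all orders. With $\rho=\rho_A$, Eq.~(\ref{curve}) becomes
\be\label{sym}
\hat Y-\hat Y^{-1}=\eps\rho,\qquad\hat Y=x+\tfrac12\eps\rho+\tfrac18\eps^2\rho\rho'+\cdots,
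\ee
where the inverse is taken under composition. Solving recursively shows that $Y_n$ is a universal differential polynomial in $\rho$, of degree $n$, with $n-1$ derivatives in each term.

The function $P_A$ has a pole, either at infinity or at a finite point outside $[-1,1]$, which we translate to $0$. There $\rho$ is meromorphic and $\rho\sim c_*x^\alpha$, with an integer $\alpha\ge2$ or $\alpha\le-1$, respectively. The coefficient of $x^{1+n(\alpha-1)}$ in the Laurent series of $Y_n$ is $c_*^ny_n$, where $\sum y_n\eps^nx^{1+n(\alpha-1)}$ solves Eq.~(\ref{sym}) for $\rho=x^\alpha$. By Cauchy's estimate, $\sum y_n\eps^n$ is subfactorial.

Put $\nu=1/(1-\alpha)$, $x=\zeta^\nu$ and $\eps=2\nu$, and write this solution as $G(\zeta)^\nu$. Then, as formal series,
\[
G(\zeta)^\nu-G^{-1}(\zeta)^\nu=2\nu\zeta^{\nu-1},\qquad G(\zeta)=\zeta+1+g(\zeta),\qquad g=O(\zeta^{-2}).
\]
Denote the Borel transform $\zeta^{-n}\mapsto\xi^{n-1}/(n-1)!$ by a check. It turns products into convolutions. Substitution into a convergent power series therefore does not decrease the radius of convergence of the transform. In particular $\check g$ is entire, and $\check g(0)=0$.

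Let $\zeta(z)=z+u(z)$, with $u=O(1/z)$, be the formal solution of $\zeta(z+1)=G(\zeta(z))$. As in \'Ecalle's theory of parabolic germs \cite{MS}, its Borel transform satisfies
\[
(e^{-\xi}-1)\,\check u=\sum_{j\ge0}\frac1{j!}\,\big((-\xi)^j\check g\big)*\check u^{*j}.
\]
On $|\xi|\le r<2\pi$ we have $|e^{-\xi}-1|\ge c|\xi|$ and $|\check g|\le C|\xi|$. The Picard iterates are thus bounded by $\check m(|\xi|)$, where $m$ is the convergent series in $1/z$ that solves $m=Ce^{rm}/z$. They converge coefficientwise, so $\check u$ is holomorphic on $|\xi|<2\pi$. Write
\[
x(z)=\zeta(z)^\nu=z^\nu(1-\nu W),\qquad W=\sum_{k\ge2}W_kz^{-k}.
\]
Then $\check W$ is also holomorphic on $|\xi|<2\pi$.

We contradict this by a positivity argument of the kind used by Suris for separatrices \cite{Sur}. The series $x$ satisfies $x(z+1)-x(z-1)=2\nu x^\alpha$, that is,
\[
x'=\nu\,\frac{\partial}{\sinh\partial}\,x^\alpha=\nu\sum_{k\ge0}(-1)^kb_k\,\partial^{2k}x^\alpha .
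\]
Here $b_k\ge\pi^{-2k}$ are the Taylor coefficients of $\xi/\sin\xi$. Moreover
\[
x'=\nu z^{\nu-1}\Big[1+\sum_k(k-\nu)W_kz^{-k}\Big],\qquad
x^\alpha=z^{\nu-1}\Big[1+(1-\nu)W+\sum_{j\ge2}\binom\alpha j(-\nu)^jW^j\Big].
\]
For our values of $\alpha$ we have $\nu\le\frac12$, and every $\binom\alpha j(-\nu)^j$ is nonnegative. Comparing coefficients expresses $(k-1)W_k$ through lower coefficients. By induction, $W_k=0$ for odd $k$, and $(-1)^kW_{2k}$ is a sum of nonnegative terms. Keeping only the term that comes from $\partial^{2k}z^{\nu-1}$ gives
\[
(2k-1)(-1)^kW_{2k}\ge\pi^{-2k}(1-\nu)(2-\nu)\cdots(2k-\nu).
\]
So $\check W$ has radius of convergence at most $\pi$, a contradiction.
\end{proof}

\begin{proof}[Proof of the Corollary]
For two semicircles, Eq.~(\ref{Wig}) is holonomic and has a convergent dilute series. By Theorem \ref{T2}, it suffices to show that an algebraic transport map forces $\rho_A=\rho_B$, once both supports are $[-1,1]$. So suppose that $p_A(\theta)=p_B(\varphi)$ makes $e^{i\varphi}$ an algebraic function of $e^{i\theta}$.

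For polynomial $P$, the function $p(\theta)-\theta/\pi$ is a trigonometric polynomial. Hence both $\theta-\varphi$ and $e^{i(\theta-\varphi)}$ are algebraic. So $\theta-\varphi$ is constant, and it is zero.

For a Marchenko-Pastur law, $P\propto1/(x-x_0)$ with $|x_0|>1$. Then $p$ is a nonzero multiple of $\sin\theta$ plus a combination of logarithms of rational functions of $e^{i\theta}$. For the semicircle, $\sin2\theta$ replaces $\sin\theta$. The difference of the two sine terms in $p_A=p_B$ is algebraic and grows at most logarithmically at every point. So it is constant, and it is zero. On $[0,\pi]$, the function $\sin2\theta$ changes sign and $\sin\varphi$ does not, which excludes a mixed pair. For two Marchenko-Pastur laws, comparing maxima gives $\sin\theta=\sin\varphi$, and hence $\theta=\varphi$.
\end{proof}

\medskip
In summary, for all regular spectra the dilute expansion of \cite{BBMP} holds to every order, and Borel summation turns it into an exact formula at large coupling. For regular one-cut matrix models with polynomial potentials, it is a planar series that diverges factorially unless both spectra are Wigner. The cause is the small divisors of the map (\ref{map}) at imaginary coupling, and they also prevent $F$ from being holonomic. This does not exclude integral or parametric representations of $F$; Eq.~(\ref{Borel}) is one. We have not treated hard edges, which include the solvable uniform spectrum, or spectra with several cuts. We expect, but have not proved, that the dichotomy of the Corollary holds for all regular pairs. Lemma \ref{Ltame} holds in that generality, so it would suffice to show that the formal curve $\hat Y$ is subfactorial only for two semicircles.

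\end{document}
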